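# On the Gap Between the Sum-Capacity Bounds of One-sided Gaussian Fading Broadcast Channels: A Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user Gaussian broadcast channel in which one user has a constant gain and the other has an i.i.d. finite-valued fade known only at the receivers. Jafarian and Vishwanath bounded its sum-capacity from below by superposition coding and from above by Costa's entropy power inequality (EPI). We determine how much of the gap between these bounds is always achievable in their Case 1, where the upper bound is set by a stationary point. If the gap is at least σ nats, with σ below an absolute constant, the sum-capacity exceeds the superposition rate by at least σ²/(8 log²(1/σ)), whatever the power and the fading law. The exponent 2 is best possible. For every η > 0 we construct channels, with a number of fades depending on η, whose gap is at least σ and on which no code gains more than O(σ^(2−η)). On these channels both the EPI bound and the UV outer bound overestimate the gain by an unbounded factor.

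## I. Introduction

A one-sided fading broadcast channel has a real input $X$ of average power at most $Q$, and outputs

$$Y_1=HX+N_1,\qquad Y_2=gX+N_2 .$$

The noises are standard Gaussian and $g>0$ is a constant. The fade $H$ is i.i.d. over time and takes finitely many positive values. The receivers know $H$, while the transmitter knows only its law. We write $C_{sum}$ for the sum-capacity with private messages.

Fading broadcast channels with receiver-only state information were studied by Tuninetti and Shamai [3]. Tse and Yates [4] approximated their capacity region to within 6.386 bits/s/Hz per user, and Yates and Lei [5] reduced the constant. Abbe and Zheng [6] showed that non-Gaussian inputs can outperform Gaussian ones on such channels.

For the one-sided channel, Jafarian and Vishwanath [1] compared the superposition sum-rate $SR_{ach}$ with an upper bound $SR_{upp}$, derived from the Körner–Marton bound [7] and Costa's EPI [8]. In their Case 1, $SR_{upp}$ is the value of the Körner–Marton expression at a Gaussian auxiliary, so no sharper EPI can lower it. Define

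$$\mathrm{Gap}=SR_{upp}-SR_{ach},\qquad \mathrm{Gain}=C_{sum}-SR_{ach}.$$

It is shown in [1] that Gap stays bounded as $Q$ grows. This does not say how much of Gap is achievable. Additive approximations do not say so either, once Gap is smaller than their constant.

In this paper we show that, over all channels in Case 1 with $\mathrm{Gap}\ge\sigma$, the infimum of Gain is $\sigma^{2+o(1)}$ as $\sigma\to0$. The upper estimate is a converse that holds for all codes. It goes beyond the UV outer bound [9], which allows a gain of order $\sigma$ on our examples.

The converse also bears on [2, Theorem 4], which at equal weights states that $SR_{upp}$ is achieved when the stationary point is interior. The derivation there uses a decodability condition, [2, Eq. (19)], that fails at equal weights whenever $\mathrm{Gap}>0$. Our examples show that the statement is false without this condition.

The UV bound was already known to be loose on certain discrete channels [10], [11]. Our converse follows the general idea of the auxiliary receivers of Gohari and Nair [11], although our auxiliary receivers are built recursively from the code. It also uses the principle that a nearly capacity-achieving code has a nearly Gaussian output [12]. Our achievable schemes adapt randomized time-division [13], [10], and the use of discrete signals to make interference harmless [14].

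Section II fixes notation and collects the known facts we need. Section III constructs the examples and proves the converse. Section IV proves the inner bound and combines the two, and Section V concludes.

## II. Preliminaries

Logarithms are natural. By rescaling $X$ we take $g=1$. From now on the fade appears only through $S=H^2$, which is non-constant and is regarded as part of $Y_1$. The symbol $H(\cdot)$ denotes entropy. Put

$$C_1=\tfrac12E\log(1+QS),\quad C_2=\tfrac12\log(1+Q),\quad \phi(x)=\tfrac12E\log\frac{1+xS}{1+x}.$$

By Jensen's inequality, $\phi''<0$ at every stationary point in $[0,\infty)$. So there is at most one such point, and it is the global maximum. The channel is in **Case 1** of [1] if $\phi'(x^*)=0$ for some $x^*\in[0,Q]$. The bounds of [1] are then

$$SR_{ach}=\max\{C_1,C_2\},\qquad SR_{upp}=C_2+\phi(x^*).$$

For a bounded random vector $\xi$ and a vector $s$ of signal-to-noise ratios (SNRs), let $[\xi]_s$ be the observation with coordinates $s_i\xi_i+\sqrt{s_i}Z_i$. Every observation uses fresh standard Gaussian noise. A scalar subscript means that all SNRs are equal. A random subscript means that the SNRs are fresh i.i.d. copies of that variable and are revealed with the observation. Two observations of the same vector are equivalent to their sum, whose SNR is the sum of their SNRs.

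We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$, and $|\cdot|$ for the Euclidean norm. We use four facts.

**(F1) I-MMSE** [15], [16]. Let $M$ be finite-valued, let $\mathcal F$ be side information, and put $\mathcal G=(\mathcal F,[\xi]_s)$. Then

$$\frac{\partial}{\partial s_i}H(M|\mathcal G)=-\tfrac12\big\|E[\xi_i|M,\mathcal G]-E[\xi_i|\mathcal G]\big\|^2 .$$

This is the difference of the I-MMSE formulas with and without conditioning on $M$.

**(F2) Convexity** [16]. If $\xi$ is a function of $(M,\mathcal F)$, this derivative equals $-\frac12E\,\mathrm{Var}(\xi_i|\mathcal G)$, and $H(M|\mathcal G)$ is convex in $s$. Its Hessian is the positive semidefinite matrix with entries $\frac12E[\mathrm{Cov}(\xi_i,\xi_k|\mathcal G)^2]$.

**(F3) Contraction.** For every law $P$ on $\mathbb R^n$,

$$D\big(P*\mathcal N(0,I)\,\|\,\mathcal N(0,3I)\big)\le\tfrac23D\big(P\,\|\,\mathcal N(0,2I)\big).$$

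This is the entropy decay of the Ornstein–Uhlenbeck semigroup, which follows from Gross's inequality [17].

**(F4) Wrapped Gaussians.** For a Gaussian $N$ of variance $r$, let $\mathsf D(r)=-h(N\bmod1)$ and $\mathsf H(r)=H(N\,|\,N\bmod1)$. Both are nonnegative and independent of the mean. Adding independent noise shows that $\mathsf D$ is nonincreasing and $\mathsf H$ is nondecreasing. The chain rule gives

$$\mathsf H(r)-\mathsf D(r)=\tfrac12\log(2\pi er).$$

The $\chi^2$ bound gives $\mathsf D(r)\le2\sum_{k\ge1}e^{-4\pi^2k^2r}\le e^{-r}$ for $r\ge1$. For centered $N$, $\mathsf H(r)$ is at most the entropy of the integer nearest to $N$. Hence $\mathsf H(r)\le e^{-1/(16r)}$ for all sufficiently small $r$.

## III. Outer-bound

Fix an integer $J\ge1$. In this section, $K$ and $c$ denote positive constants that depend only on $J$ and may change from line to line. The parameter $p>0$ is sufficiently small in terms of $J$, and $\theta=p\log(1/p)$.

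Let $\gamma_1=1/20$, $\gamma_{j+1}=\gamma_j^3/1000$ and $\delta=\gamma_{J+1}$. Let $\mu_j=\gamma_j$ for $2\le j\le J$, and define $\mu_1\in[\gamma_1,1]$ by $\sum_{j=1}^J(\frac32\gamma_j+\mu_j)=\frac34$. Our channel has $Q=1$ and

$$S=\tfrac14+\sum_{j=1}^J(A_j+B_j)+\delta. \tag{1}$$

The summands are independent. The variable $A_j$ is uniform on $\{\gamma_j,2\gamma_j\}$. The *burst* $B_j$ equals $\mu_j/p$ with probability $p$ and is zero otherwise. Thus there are at most $4^J$ fades, and $ES=1+\delta$.

Put $w_j=\gamma_j^3/36$ and $r_j=\sum_{j<k\le J}(\frac32\gamma_k+\mu_k)$. Then $r_0=\frac34$, $r_J=0$, and

$$\tfrac14+4\sum_{j=1}^J\gamma_j+\delta\le\tfrac12,\qquad r_j+\delta\le3\gamma_{j+1}\le \frac{w_j}8\quad(1\le j\le J). \tag{2}$$

**Theorem 1.** *For fixed $J$ and all sufficiently small $p$, the channel (1) is in Case 1, and*

$$\mathrm{Gap}\ge cp,\qquad \mathrm{Gain}\le K\big(p\log(1/p)\big)^{2-\frac1{J+1}} .$$

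We first check the gap. Since $ES^2\le K/p$ and

$$\phi(x)\ge\frac{\delta x}2-\frac{x^2}4ES^2,$$

we have $\phi(\delta/ES^2)\ge cp$. By (2), $C_1\le\frac12\log\frac32+K\theta<C_2$, so $\phi(1)<0$. The maximum of $\phi$ on $[0,1]$ is therefore interior, and $\mathrm{Gap}=\phi(x^*)\ge cp$.

For the converse, consider a code of length $n$ with independent uniform messages $M_1,M_2$ of rates $R_1,R_2$. In the rest of the proof, $X,Y_1,Y_2$ are $n$-vectors, $X$ is a function of $(M_1,M_2)$, and $E|X|^2\le n$. We may assume that $R_1+R_2\ge C_2$. By Fano's inequality, we may also assume that

$$H(M_1|Y_1)\le n\theta^2,\qquad H(M_2|Y_2)\le n\theta^2. \tag{3}$$

**Lemma 1.** *We have $R_1\le K\theta$ and $D(P_{Y_2}\|\mathcal N(0,2I))\le Kn\theta$.*

*Proof.* Let $d$ be the average over $M_1$ of $D(P_{Y_2|M_1}\|\mathcal N(0,2I))$. The power constraint gives $I(M_2;Y_2|M_1)+d\le nC_2$. Hence $d\le n(R_1+\theta^2)$, and (F3) gives $I(M_1;[X]_{1/2})\le\frac23n(R_1+\theta^2)$.

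By (2), $Y_1$ can be simulated from $[X]_{1/2}$ and the observations $[X]_{B_j}$. Therefore

$$R_1-\theta^2\le\tfrac23(R_1+\theta^2)+\tfrac{Jp}2\log(1+1/p).$$

This bounds $R_1$, and hence $d$. The divergence in the lemma is at most $d$ by convexity. ∎

We now define auxiliary receivers $\mathcal P_0,\dots,\mathcal P_J$. Put $\lambda_j=\theta^{j/(J+1)}$ and $\mathcal P_0=[X]_{1/4}$. Given $\mathcal P_{j-1}$, write

$$X=T^j+V^j+L^j .$$

Here $T^j=E[X|M_2,\mathcal P_{j-1}]$. The vector $V^j$ is $X-T^j$ with each coordinate clipped to $[-\sqrt{\lambda_j},\sqrt{\lambda_j}]$, and $L^j$ is the remainder. Set

$$\mathcal P_j=\big(\mathcal P_{j-1},\,[X]_{A_j},\,[X]_{B_j},\,[X-V^j]_{\gamma_j}\big),\qquad e_j=\frac1n\sum_iE\,\mathrm{Var}(X_i|M_2,\mathcal P_j).$$

The $e_j$ are nonincreasing. By (F2), $nR_1\ge I(M_1;\mathcal P_0|M_2)\ge ne_0/8$. Thus

$$e_0\le K\theta,\qquad E|V^j|^2\le ne_{j-1}\le Kn\theta. \tag{4}$$

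The main step is to show that $e_j$ decreases quickly. Fix $j$ and abbreviate $\gamma_j,\mu_j,w_j,\lambda_j,T^j,V^j,L^j$ by dropping the index. For $\tau\in[0,1]$, let $A(\tau)$ equal $2\gamma$ ("high") with probability $\pi_\tau=\frac12+\frac{w\tau}4$, and $\gamma-w\tau$ ("low") otherwise. Define

$$\mathcal O_\tau=\Big(\mathcal P_{j-1},\,[X]_{A(\tau)},\,[X]_{B_j},\,[X-V]_{\gamma\tau},\,\big([X]_{A_k},[X]_{B_k}\big)_{k>j},\,[X]_\delta\Big).$$

Consider the $i$-th coordinates of all observations in $\mathcal O_\tau$ other than the bursts, including those inside $\mathcal P_{j-1}$. Let $\hat X_i$ be their sum, divided by one plus the sum of their SNRs. This would be the conditional mean of $X_i$ if $X$ were standard Gaussian, all $V^k$ were zero and there were no bursts.

**Lemma 2.** *Uniformly in $\tau$, $\ \sum_i\|E[X_i-V_i|\mathcal O_\tau]-\hat X_i\|^2\le Kn\theta$.*

*Proof.* This follows from Lemma 1 and (4) by a comparison with the Gaussian model. The details are in Appendix A. ∎

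The next lemma shows that observing $X-V$ makes up for the SNR lost along the path.

**Lemma 3.** *$H(M_1|\mathcal O_1)\le Kn\theta\lambda$.*

*Proof.* Fix $\tau$ and $i$. Let $\mathcal F_0$ be $\mathcal O_\tau$ with the $i$-th copy of $A(\tau)$ forced to be low. Let $\mathcal F_1=(\mathcal F_0,Y')$, where $Y'=X_i+Z/\sqrt{\gamma+w\tau}$ has fresh noise. Then $\mathcal F_1$ is equivalent to $\mathcal O_\tau$ with that copy forced to be high. Forcing does not change the law of $(M_1,X,V)$ and the remaining observations.

For $k=0,1$, let $\Pi_k\xi=E[\xi|M_1,\mathcal F_k]-E[\xi|\mathcal F_k]$. Put

$$\Psi=X_i-V_i,\qquad b_k=\|\Pi_k\Psi\|,\qquad I_i=I(M_1;Y'|\mathcal F_0).$$

By the definition of $\hat X_i$ and by (2),

$$E[\Psi|\mathcal F_1]=\beta Y'+\zeta+\varepsilon_i,$$

where $\zeta$ is $\mathcal F_0$-measurable, $\varepsilon_i=E[\Psi|\mathcal F_1]-\hat X_i$, and $\gamma/2\le\beta\le1$. The coefficient $\beta$ depends only on the SNRs. We therefore derive (5) below conditionally on all SNRs and then average it. Since $\pi_\tau\ge\frac12$, Lemma 2 gives $\sum_i\|\varepsilon_i\|^2\le Kn\theta$ after averaging.

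Let $\hat V=\Pi_0V_i$. It is a function of $(M_1,\mathcal F_0)$, and $E[\hat V|\mathcal F_0]=0$. Using $\Pi_0X_i=\hat V+\Pi_0\Psi$, we get

$$\langle\hat V,\Pi_0\Psi-\Pi_1\Psi\rangle=\langle\hat V,E[\Psi|\mathcal F_1]\rangle=\beta\|\hat V\|^2+\beta\langle\hat V,\Pi_0\Psi\rangle+\langle\hat V,\varepsilon_i\rangle .$$

For fixed $\mathcal F_0$, the values of $\hat V$ lie in an interval of length $2\sqrt\lambda$. Pinsker's inequality, applied to the two posteriors of $M_1$, gives $\|E[\hat V|\mathcal F_1]\|^2\le2\lambda I_i$. As $\varepsilon_i$ is $\mathcal F_1$-measurable,

$$\beta\|\hat V\|^2\le\|\hat V\|(b_0+b_1)+\sqrt{2\lambda I_i}\,\|\varepsilon_i\| .$$

It follows that $\|\hat V\|^2\le\frac8{\gamma^2}(b_0^2+b_1^2)+\frac4\gamma\sqrt{2\lambda I_i}\|\varepsilon_i\|$. Since $\|\Pi_0X_i\|^2\le2\|\hat V\|^2+2b_0^2$, the AM–GM inequality gives

$$\|\Pi_0X_i\|^2\le\frac{18}{\gamma^2}(b_0^2+b_1^2)+I_i+\frac{32\lambda}{\gamma^2}\|\varepsilon_i\|^2. \tag{5}$$

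Each of the quantities $\|\Pi_0X_i\|^2,b_k^2,I_i,\|\varepsilon_i\|^2$ is the average of its conditional version, so (5) also holds unconditionally.

Three things vary with $\tau$: the low SNR, the SNR of $X-V$, and the probability of the high state. By (F1),

$$\frac{d}{d\tau}H(M_1|\mathcal O_\tau)=\sum_i\Big[\frac{w(1-\pi_\tau)}2\|\Pi_0X_i\|^2-\frac\gamma2\big((1-\pi_\tau)b_0^2+\pi_\tau b_1^2\big)-\frac w4I_i\Big],$$

where $b_0,b_1$ depend on $i$. Each summand is at most $\frac w4(\|\Pi_0X_i\|^2-I_i)-\frac\gamma8(b_0^2+b_1^2)$. By (5) and $w=\gamma^3/36$, this is at most $8w\lambda\gamma^{-2}\|\varepsilon_i\|^2$. So the derivative is at most $Kn\theta\lambda$.

Finally, $\mathcal O_0$ determines a copy of $Y_1$, so $H(M_1|\mathcal O_0)\le n\theta^2\le n\theta\lambda$. ∎

**Result 1.** *For $0\le j\le J$, $\ e_j\le K\theta\lambda_j$.*

*Proof.* The case $j=0$ is (4). For $j\ge1$, let $\mathcal C=(M_2,\mathcal P_{j-1},[X]_{B_j},[X-V]_\gamma)$, and put

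$$f(s)=H(M_1|\mathcal C,[X]_s),\qquad m_i(s)=E\,\mathrm{Var}(X_i|\mathcal C,[X]_s).$$

Let $s$ be a vector of i.i.d. copies of $A_j$, so that $\sum_iEm_i(s)=ne_j$. Form $s'$ from $s$ in two steps. First, raise each low entry to $2\gamma$ with probability $w/2$, and otherwise lower it by $w$. Then add to every entry an independent copy of $\sum_{k>j}(A_k+B_k)+\delta$. With this construction, $Ef(s')=H(M_1|M_2,\mathcal O_1)$.

By (2),

$$E[s_i-s_i'\,|\,s]\ge\frac w2\mathbf 1\{s_i=\gamma\}-\frac w8 .$$

Since $m_i$ is nonincreasing in $s_i$, we have $E[m_i(s)\mathbf 1\{s_i=\gamma\}]\ge\frac12Em_i(s)$. The tangent inequality for the convex function $f\ge0$ now gives

$$H(M_1|\mathcal O_1)\ge Ef(s')\ge\frac12\sum_iE[m_i(s)(s_i-s_i')]\ge\frac w{16}\,ne_j .$$

Lemma 3 completes the proof. ∎

We next compare the auxiliary receivers with user 2. Let $\rho_j=H(M_1|M_2,\mathcal P_j,[X]_{r_j})$, so that $\rho_0=H(M_1|M_2,Y_2)$.

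**Result 2.** *For $1\le j\le J$, $\ \rho_{j-1}\le\rho_j+Kn\theta^{2-\frac1{J+1}}$.*

*Proof.* Let $\mathcal C=(M_2,\mathcal P_{j-1},[X]_{r_j})$. Then $T$ is a function of $\mathcal C$, while $X,V,L$ are functions of $(M_1,\mathcal C)$. We have

$$\begin{aligned}\rho_{j-1}&=H(M_1|\mathcal C,[X]_{3\gamma/2},[X]_\mu)\\&\overset{(a)}\le H(M_1|\mathcal C,[X]_{3\gamma/2},[V]_\mu,[L]_\mu)\\&\overset{(b)}\le H(M_1|\mathcal C,[X]_{A_j},[V]_{B_j},[L]_\gamma).\end{aligned} \tag{6}$$

For (a), interpolate through $([X]_{\mu-s},[V]_s,[L]_s)$ with $0\le s\le\mu$. By (F2), the derivative of the entropy is the sum over $i$ of the expected conditional covariances of $V_i$ and $L_i$. These are nonnegative, because given $T_i$ both are nondecreasing functions of $X_i$. For (b), use $\mu\ge\gamma$, and then Jensen's inequality with (F2).

Given $T$, the observation $[L]_\gamma$ is equivalent to $[X-V]_\gamma$. So the last line of (6) becomes $\rho_j$ if $[V]_{B_j}$ is replaced by $[X]_{B_j}$. It remains to bound the cost of this replacement.

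Let $F_i=\mathbf 1\{L_i\ne0\}$ and $q_i=EF_i$. At each coordinate where burst $j$ occurs, reveal $F_i$. If $F_i=1$ there, also reveal a fresh observation of $X_i$ at SNR $\mu/p$. These data, together with $T$ and $[V]_{B_j}$, yield a copy of $[X]_{B_j}$. They are the output of a memoryless channel with inputs $(X_i,F_i)$. Hence the last line of (6) exceeds $\rho_j$ by at most

$$p\sum_i\Big[h_b(q_i)+\frac{q_i}2\log\Big(1+\frac{EX_i^2}{pq_i}\Big)\Big], \tag{7}$$

where $h_b$ is the binary entropy.

Chebyshev's inequality and Result 1 give $\frac1n\sum_iq_i\le e_{j-1}/\lambda_j\le q$, where $q=K\theta^{J/(J+1)}\in[p,\frac12]$. By concavity and monotonicity, (7) is at most

$$np\Big[h_b(q)+\frac q2\log\Big(1+\frac1{pq}\Big)\Big]\le Knq\theta.\qquad∎$$

*Proof of Theorem 1.* By (3),

$$n(R_1+R_2)=I(M_1,M_2;Y_2)+H(M_2|Y_2)+\rho_0\le nC_2+n\theta^2+\rho_0 .$$

The pair $(\mathcal P_J,[X]_\delta)$ determines a copy of $Y_1$. So (3), (F2) and Result 1 give

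$$\rho_J\le n\theta^2+\tfrac\delta2ne_J\le Kn\theta^{2-\frac1{J+1}} .$$

Summing Result 2 over $j$ bounds $\rho_0$ in the same way. Since $SR_{ach}=C_2$, the theorem follows. ∎

*Remark.* The UV bound [9] on the sum-rate is the supremum, over auxiliaries $(U,V)$ and admissible inputs $X$, of the minimum of

$$I(U;Y_1)+I(V;Y_2),\quad I(U;Y_1)+I(X;Y_2|U),\quad I(V;Y_2)+I(X;Y_1|V).$$

On the channel (1) it is at least $C_2+cp$. To see this, let $X\sim\mathcal N(0,1)$ be the sum of a Gaussian $V$ and an independent Gaussian of variance $x=\delta/ES^2\le Kp$. Let $U=X\bmod p^{1/4}$. By (F4), $I(U;Y_2)\le p^2$ and $I(U;Y_1)\ge c\theta$. The first two expressions are then at least $C_2+c\theta$, and the third equals $C_2+\phi(x)\ge C_2+cp$. Thus four fades ($J=1$) already suffice for the UV bound to overestimate Gain by an unbounded factor.

## IV. Inner-bound

We now consider an arbitrary channel in Case 1 with $\mathrm{Gap}\ge\sigma>0$. Here $\sigma\le\sigma_0$ for a sufficiently small absolute constant $\sigma_0$, and $\ell=\log(1/\sigma)$. In this section the constants $K,c$ are absolute. Since $\mathrm{Gap}>0$, the point $x=x^*$ lies in $(0,Q)$.

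A *scheme* consists of independent $U\sim\mathcal N(0,\alpha)$ and $T\sim\mathcal N(0,Q-\alpha)$, the input $X=T+U$, and a variable $W$ generated from $T$ alone. For $k=1,2$, put

$$\Sigma_k=I(W;Y_k)+I(U;Y_1|W)+I(T;Y_2|W).$$

Since $I(U;T|W)=0$, Marton's inner bound [7] gives $C_{sum}\ge\min\{\Sigma_1,\Sigma_2\}$. It applies to power-constrained Gaussian channels by the usual discretization.

All schemes have the same input law. Hence including a random choice of scheme in $W$ produces any convex combination of the pairs $(\Sigma_1,\Sigma_2)$, and the smaller coordinate of that combination is achievable.

The chain rule gives

$$\Sigma_2=C_2+\phi(\alpha)-I(U;T|W,Y_1),\qquad \Sigma_1-\Sigma_2=I(W;Y_1)-I(W;Y_2). \tag{8}$$

If $T$ is discrete given $W$, with $H(T|W)<\infty$, it also gives

$$\Sigma_1=C_1+H(T|W,U,Y_1)-H(T|W,Y_2). \tag{9}$$

In that case, conditionally on each value of $S$,

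$$I(U;T|W,Y_1)\le\min\big\{\tfrac12\log(1+\alpha S),\,H(T|W,Y_1)\big\}. \tag{10}$$

To compare these rates with the gap, define

$$\kappa=\frac{Q-x}{x(1+Q)},\qquad t=\frac{1+Q}{1+QS},\qquad u=\frac{1-t}{1+\kappa t},\qquad v=\kappa u .$$

Then $x\le1/\kappa$, and direct substitution gives

$$1-u=\frac{1+x}{1+xS}=\frac{(1+\kappa)t}{1+\kappa t},\qquad 1+v=\frac{1-u}t=\frac{1+\kappa}{1+\kappa t}.$$

The equation $\phi'(x)=0$ says that $Eu=Ev=0$. With $\psi(z)=z-\log(1+z)$, it follows that

$$E\psi(-u)=2(SR_{upp}-C_2)\ge2\sigma,\qquad E\psi(v)=2(SR_{upp}-C_1)\ge2\sigma. \tag{11}$$

We also use the elementary bound

$$\psi(z)\le K\log\ell\cdot\frac{z^2}{1+|z|}\qquad\text{whenever }1+z\ge\frac1{2\ell^3}. \tag{12}$$

**Lemma 4.** *Let $\kappa>0$, and let $t$ be a positive finite-valued random variable such that $u=(1-t)/(1+\kappa t)$ has mean zero. Put $a_\kappa=12+2\log(1+\kappa)$. Then for all $a\ge a_\kappa$,*

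$$Ee^{-at}-e^{-a}\ge c\,e^{-(a-a_\kappa)}E\frac{u^2}{1+|u|}.$$

*Proof.* See Appendix B. ∎

Replacing $(t,\kappa)$ by $(1/t,1/\kappa)$ turns $u$ into $-v$, so the lemma applies to that pair as well.

**Result 3.** *$C_{sum}\ge C_2+\sigma^2/(8\ell^2)$.*

*Proof.* We use three schemes.

**Scheme 1** ($\alpha=x$, $W=T\bmod\Delta$, $\Delta^2=x/\sigma^2$). If $xS\le\sigma$, the first term in (10) is at most $\sigma/2$. Otherwise $\mathrm{Var}(T|Y_1)\le x+1/S\le2x/\sigma$, and the second term is at most $\mathsf H(2\sigma)\le\sigma/2$. So $\Sigma_2\ge C_2+\sigma/2$.

If $Q-x\le1+x$, then $I(W;Y_2)\le I(T;Y_2)\le\frac12\log2$. Otherwise $\mathrm{Var}(T|Y_2)\ge x/2$, and $I(W;Y_2)\le\mathsf D(\sigma^2/2)\le\ell$. In both cases, $\Sigma_1\ge C_2-\ell$.

The next two schemes have $\alpha=0$, so $\Sigma_2=C_2$. The conditional variances of $T$ given $Y_2$ and $Y_1$ are $\nu=Q/(1+Q)$ and $t\nu$. Let $d_2,d_3$ be their values of $\Sigma_1-C_2$.

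**Scheme 2** ($W=T\bmod\Delta$, $\Delta^2=\nu/(2\ell)$). By (8),

$$d_2=E\,\mathsf D(2\ell t)-\mathsf D(2\ell)\ge E\,\mathsf D(2\ell t)-\sigma^2 .$$

Note that $1-u\ge\min\{1,t\}$. On $\{t\le\ell^{-3}\}$, we thus have $\psi(-u)\le\log(1/t)$, while (F4) gives $\mathsf D(2\ell t)\ge\frac16\log(1/t)$. Hence

$$E[\psi(-u);\,t\le\ell^{-3}]\le6(d_2+\sigma^2).$$

**Scheme 3** ($W$ has density $(1+\cos(w-\omega T))/2\pi$ on $[0,2\pi)$, with $\omega^2\nu=a_\kappa$). If $T$ is conditionally Gaussian with variance $\nu'$, the conditional density of $W$ is a raised cosine of amplitude $e^{-\omega^2\nu'/2}$. Expanding $(1+z)\log(1+z)$ shows that its divergence from the uniform law is $\sum_{k\ge1}c_ke^{-k\omega^2\nu'}$, with all $c_k>0$ and $c_1=\frac14$. By Lemma 4,

$$d_3=\sum_kc_k\big(Ee^{-ka_\kappa t}-e^{-ka_\kappa}\big)\ge c\,E\frac{u^2}{1+|u|}.$$

With (11) and (12), these bounds give $2\sigma\le6(d_2+\sigma^2)+Kd_3\log\ell$. So one of Schemes 2 and 3 has $\Sigma_1\ge C_2+\sigma/\ell$. Mix it with Scheme 1, giving Scheme 1 the weight $\sigma/(4\ell^2)$. The mixture has $\Sigma_1\ge C_2+\sigma/(4\ell)$ and $\Sigma_2\ge C_2+\sigma^2/(8\ell^2)$. ∎

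**Result 4.** *$C_{sum}\ge C_1+\sigma^2/(8\ell^2)$.*

*Proof.* We again use three schemes.

**Scheme 4** ($\alpha=x$, $W=T$). Here $\Sigma_1=C_1$ and $\Sigma_2=SR_{upp}\ge C_1+\sigma$.

For the next two schemes, put $\nu=(Q-\alpha)/(1+Q)$. Then $\mathrm{Var}(T|Y_2)=(1+\alpha)\nu$ and $\mathrm{Var}(T|U,Y_1)\ge t\nu$. Both schemes will have $\sigma^4x\le\alpha\le x$ and $I(U;T|W,Y_1)\le1$. Since $\phi'(y)\le1/(2y)$, (8) then gives

$$\Sigma_2\ge SR_{upp}-\tfrac12\log(x/\alpha)-1\ge C_1-3\ell .$$

Let $d_5,d_6$ be their values of $\Sigma_1-C_1$.

**Scheme 5** ($\alpha=\sigma^2x$, $W=T\bmod\Delta$, $\Delta^2=32\ell k\nu$, where $k=1+\sigma^2/\kappa$). Note that $1+\alpha\le k\le1+1/\kappa$. If $\alpha S\le1$, the first term in (10) is at most 1. Otherwise $\mathrm{Var}(T|Y_1)\le2k\nu$, and the second term is at most $\mathsf H(1/(16\ell))\le1$. By (9) and (F4),

$$d_5\ge E\,\mathsf H\Big(\frac t{32\ell k}\Big)-\sigma^2 .$$

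We always have $1/(1+v)\le1+t/k$. On $\{t\ge\ell^3k\}$, this gives $\psi(v)\le2\log(t/k)$, while $\mathsf H(t/(32\ell k))\ge\frac16\log(t/k)$. Hence

$$E[\psi(v);\,t\ge\ell^3k]\le12(d_5+\sigma^2). \tag{13}$$

Suppose that $\kappa\le\sigma^2$. On $\{t<\ell^3k\}$, we then have $|v|\le\kappa\max\{1,t\}\le2\ell^3\sigma^2$, so $\psi(v)\le\sigma$. In this case (11) and (13) give $d_5\ge\sigma/\ell$. For $\kappa>\sigma^2$ we need one more scheme.

**Scheme 6** ($\alpha=\sigma^4x$, and $W=T\pm\sqrt{2a\nu}$ with an independent fair sign, where $a=a_{1/\kappa}$). Since $\kappa>\sigma^2$, we have $\alpha\le\sigma^2$ and $a\le5\ell$. Also $I(U;T|W,Y_1)\le\log2$.

Let $\mathsf B(s)$ be the conditional entropy of a fair sign observed in Gaussian noise at SNR $s$. The MMSE of that sign is $e^{-s/2}E\,\mathrm{sech}(\sqrt sZ)$, which is at most $1/s$. The function $\mathrm{sech}$ is the characteristic function of the density $\frac12\mathrm{sech}(\pi\omega/2)$. Integrating the I-MMSE formula therefore gives

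$$\mathsf B(s)=\int_{\mathbb R}\frac{e^{-s(1+\omega^2)/2}}{2(1+\omega^2)}\,\mathrm{sech}\frac{\pi\omega}2\,d\omega,\qquad \mathsf B\Big(\frac s{1+\alpha}\Big)\le\mathsf B(s)+\frac\alpha2 .$$

Use (9), and apply Lemma 4 to $(1/t,1/\kappa)$ under the integral. This gives

$$d_6+\sigma^2\ge E\,\mathsf B(2a/t)-\mathsf B(2a)\ge\frac c{\sqrt\ell}\,E\frac{v^2}{1+|v|}.$$

By (11)–(13),

$$2\sigma\le12(d_5+\sigma^2)+K\sqrt\ell\,(\log\ell)(d_6+\sigma^2).$$

Thus for every $\kappa$, one of Schemes 5 and 6 has $\Sigma_1\ge C_1+\sigma/\ell$ and $\Sigma_2\ge C_1-3\ell$. Give it the weight $\sigma/(8\ell)$ and mix it with Scheme 4. The mixture has $\Sigma_1\ge C_1+\sigma^2/(8\ell^2)$ and $\Sigma_2\ge C_1+\sigma/2$. ∎

The next theorem combines the inner and outer bounds.

**Theorem 2.** *Let $\Gamma(\sigma)$ be the infimum of $C_{sum}-SR_{ach}$ over all one-sided channels in Case 1, with any power and any finite number of fades, for which $SR_{upp}-SR_{ach}\ge\sigma$. There is an absolute constant $\sigma_0>0$ such that*

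$$\Gamma(\sigma)\ge\frac{\sigma^2}{8\log^2(1/\sigma)}\qquad(0<\sigma\le\sigma_0).$$

*For every $\eta>0$, we have $\Gamma(\sigma)\le\sigma^{2-\eta}$ for all sufficiently small $\sigma$. Hence $\Gamma(\sigma)=\sigma^{2+o(1)}$ as $\sigma\to0$.*

*Proof.* The lower bound follows from Results 3 and 4, since $SR_{ach}=\max\{C_1,C_2\}$. For the upper bound, apply Theorem 1 with $1/(J+1)<\eta$ and $p=\sigma/c$, where $c$ is the constant of that theorem. ∎

*Why a square appears.* Informally, on the channel (1) user 1 has only a slight advantage in mean SNR. A low-power signal for this user helps only if it is received almost without loss in every fade. Dirty paper coding can be tuned to one weak fade, but not to two at once. Scheme 1 avoids the loss with a common layer that makes the other user's signal discrete. This layer costs at least a constant rate wherever it is used, and it is paid for by the bursts, which carry about $p$ nats per symbol up to logarithms. So the scheme runs on a fraction of about $p$ of the symbols and gains about $p$ on each.

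## V. Conclusion

In Case 1 of [1], a small gap between the two bounds guarantees a gain over superposition coding of its square, up to logarithmic factors. No smaller exponent holds uniformly. The examples show that almost all of the gap can lie in the outer bound, even though the EPI evaluates the Körner–Marton expression exactly. They use more fades as the exponent approaches 2, and their constants deteriorate quickly with $J$. We have not determined the exponent for a fixed number of fades, or the exact factor hidden in $\sigma^{o(1)}$.

## Appendix

### A. Proof of Lemma 2

All divergences below are conditional on the SNRs and averaged over them. Adjoin $\tilde Y=X+2\tilde Z$ with fresh noise. Realize each observation $[X-V^k]_s$ in $\mathcal O_\tau$ as $\frac12([X]_{2s}-[V^k]_{2s})$. Then $(\mathcal O_\tau,\tilde Y)$ is a function of three groups of observations. We compare their law with a reference law under which the groups are independent.

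1. *The observations of $X$ other than the bursts, including $\tilde Y$.* Their reference law is the one induced by $X\sim\mathcal N(0,I)$. By (2), their total SNR is at most 1 in every coordinate. So they can be generated from $Y_2$ by a kernel that does not depend on the input law. By Lemma 1, their divergence is at most $Kn\theta$.

2. *The bursts.* Under the reference law their entries are independent, and an entry of SNR $b$ is $\mathcal N(0,b^2+b)$. Given the messages and the first group, such an entry has divergence
$$\frac12\log(1+b)+\frac{b(X_i^2-1)}{2(1+b)} .$$
By the power constraint, the expected total is at most $\frac{nJp}2\log(1+1/p)\le Kn\theta$.

3. *The observations $[V^k]_{2s}$, in increasing order of $k$.* Their reference law is pure noise. The vector $V^k$ is determined by the messages, the first two groups and the earlier members of this group. Given these, the divergence is $s|V^k|^2$. By (4), the expected total is at most $Kn\theta$.

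By convexity, removing the conditioning on the messages cannot increase the last two contributions. The chain rule and data processing then show that $(\mathcal O_\tau,\tilde Y)$ has divergence at most $Kn\theta$ from its reference law.

Under the reference law, each $[X-V^k]_s$ is distributed as $[X]_s$, and the bursts are uninformative. So given $\mathcal O_\tau$, the vector $\tilde Y$ is Gaussian with mean $\hat X$ and covariance at most $5I$. Under the true law, its conditional mean is $E[X|\mathcal O_\tau]$. The Donsker–Varadhan inequality with linear test functions now gives

$$\tfrac1{10}E\big|E[X|\mathcal O_\tau]-\hat X\big|^2\le Kn\theta .$$

Since $E|E[V|\mathcal O_\tau]|^2\le E|V|^2\le Kn\theta$, the lemma follows. ∎

### B. Proof of Lemma 4

Put $y=1-t$ and $b=e^{ay}-1-a(1+\kappa)u$. Since $Eu=0$, we have $Ee^{-at}-e^{-a}=E[e^{-a}b]$. It suffices to bound $e^{-a}b$ pointwise.

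First let $y=-z\le0$, and put $k=\kappa/(1+\kappa)$. Then

$$(1+\kappa)|u|=\frac z{1+kz},\qquad (1+\kappa)\frac{|u|}{1+|u|}=\frac z{1+z}.$$

Using $1-e^{-s}\le s/(1+s/2)$ and $a\ge12$, we obtain

$$b\ge\frac{az}{1+kz}\cdot\frac{(a/2-k)z}{1+az/2}\ge\frac{az}{1+kz}\cdot\frac z{2(1+z)}=\frac a2(1+\kappa)^2\frac{u^2}{1+|u|}.$$

This suffices, because $e^{-a}(1+\kappa)^2=e^{-12}e^{-(a-a_\kappa)}$.

Now let $0<y<1$, and put $r=e^{ay}-1-ay$. Then

$$b=r-\frac{a\kappa y^2}{1+\kappa t}\ge r-ay^2\min\{\kappa,1/t\}.$$

If $y\le\frac23$, then $r\ge a^2y^2/2\ge2ay^2/t$. If $y>\frac23$, then $r\ge\frac12e^{a/2}e^{a/6}\ge2a\kappa$. In both cases $b\ge r/2$.

Moreover, $re^{-ay}=\int_0^{ay}se^{-s}ds\ge y^2/(2e)$. Using $(1+\kappa)^t\le1+\kappa t$ for $0<t<1$, we conclude that

$$e^{-a}b\ge\frac{y^2e^{-at}}{4e}\ge\frac{e^{-13}}4e^{-(a-a_\kappa)}\frac{y^2}{(1+\kappa t)^2}=\frac{e^{-13}}4e^{-(a-a_\kappa)}u^2.\qquad∎$$
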